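# A DIRECTIONAL MAXIMUM PRINCIPLE FOR MULTIOBJECTIVE PROGRAMS CONSTRAINED BY EVOLUTION VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multiobjective control of an evolution variational inequality (a sweeping process) over a moving set given by finitely many $C^2$ inequalities, with a compact control set and smooth endpoint functions. Under uniform metric subregularity of the inequalities, a maximum principle is proved in every critical direction along which the active gradients keep their ranks. These assumptions hold for all polyhedra with fixed normals and for all sets with linearly independent active gradients, whatever the angles at the corners. They also admit nonunique multipliers. The measures in the adjoint equation obey the sign rules of directional M-stationarity, except at jumps occurring in non-orthogonal corners, where a separate condition holds. In the zero direction, the negative adjoint arc lies almost everywhere in the critical cone. Examples show that neither the rank assumption nor the exception can be dropped.

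**Key words:** *evolution variational inequality, sweeping process, multiobjective program, maximum principle, directional M-stationarity*

**Mathematics Subject Classification:** *49J40, 49J53, 49K21, 90C29*

## 1 Introduction

This paper concerns the following multiobjective program constrained by an evolution variational inequality:

$$
\begin{aligned}
\text{(MP-EVI)}\quad \min\quad & \varphi(y(T))\\
\text{s.t.}\quad & 0\in \dot y(t)+F(t,x(t),y(t))+\widehat N_{\Omega(t)}(y(t)),\quad x(t)\in X\quad\text{a.e. on }[0,T],\\
& y(0)\in C_0,\qquad h(y(T))\in C,
\end{aligned}
$$

where $\Omega(t)=\{y\in\mathbb R^m\mid g_i(t,y)\le 0,\ i=1,\dots,q\}$. Throughout, $g$ is twice continuously differentiable, $F$ and $\nabla_yF$ are continuous, and $\varphi:\mathbb R^m\to\mathbb R^l$ and $h:\mathbb R^m\to\mathbb R^d$ are continuously differentiable. The set $X\subset\mathbb R^n$ is compact, and $C_0\subset\Omega(0)$ and $C\subset\mathbb R^d$ are closed and convex. The space $\mathbb R^l$ is ordered by a closed convex cone $K$ with nonempty interior. When $\Omega(t)$ is convex, the inclusion means that $y\in\Omega(t)$ and $\langle \dot y+F,\,y-z\rangle\le0$ for all $z\in\Omega(t)$.

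For the static constraint $0\in F(x,y)+N_\Omega(y)$, Meng, Xiao and Ren [21], building on Gfrerer [13], gave a multiplier rule for each critical direction. They assume a unique multiplier and the subregularity of a complementarity system. Gfrerer and Ye [14, 15] analyzed the difficulties caused by nonunique multipliers and treated them under a 2-nondegeneracy condition. In (MP-EVI) the variational inequality governs a motion instead of a rest point. The dynamics are discontinuous, and solution operators of such processes need not be directionally differentiable even for polyhedra [5]. Hence neither the static calculus nor the maximum principle for Lipschitz dynamics applies.

Maximum principles for sets with a smooth boundary go back to [1, 6]. Corners are harder, because one must bound the variation of the approximate adjoint arcs. The penalty methods of [8, 11, 23] achieve this when the Gram matrix of the active gradients is diagonally dominant, possibly with weights. This excludes the apex of a square pyramid, and even three independent unit normals whose pairwise inner products exceed $1/2$. Discrete approximations [7, 9, 10] treat corners under linear or positive linear independence assumptions, and [10] retains some information on the signs and supports of the measures. The inclusion of the adjoint state in the critical cone is part of strong stationarity [22]. For a scalar evolution it was derived in [4], assuming an ample set of admissible controls.

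Our aim is a directional maximum principle that needs no angle condition and no linear independence. We assume the metric subregularity constraint qualification uniformly along the trajectory, and a constant rank condition along the chosen direction. The contributions are the following.

- The variation of the approximate adjoint arcs is bounded at corners with arbitrary angles (Theorem 3.5). This yields a maximum principle whose nontriviality condition involves only the endpoint multipliers. For polyhedra with fixed normals, it needs no qualification condition at all.
- The measures satisfy the sign rules of directional M-stationarity, except at jumps in non-orthogonal corners (Theorem 4.2). In the zero direction, the negative adjoint arc belongs almost everywhere to the critical cone, despite the control and terminal constraints.
- The multiplier of the variational inequality may be nonunique, and different multipliers may give different adjoint equations. A fixed point argument selects one for which the principle holds.

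To our knowledge, these conclusions are new under the stated assumptions. Several of the cited papers allow nonsmooth objectives or controlled moving sets, which we do not treat.

Section 2 fixes the notation and defines directions. Section 3 contains the estimates for the state and adjoint systems. The maximum principle and the examples are in Section 4, and Section 5 concludes.

## 2 Preliminaries

We follow the terminology of [24]. The closed unit ball is $\mathcal B$, the distance function is $\mathbf d$, and $K^*=\{z^*\mid\langle z^*,z\rangle\ge0\ \forall z\in K\}$. The regular normal cone is

$$\widehat N_\Omega(y)=\{\zeta\mid\langle\zeta,z-y\rangle\le o(\|z-y\|)\text{ for }z\in\Omega\}.$$

For convex sets we write $N$ in place of $\widehat N$. We put $a^\pm=\max\{\pm a,0\}$ and $P(t,y)=\sum_i g_i(t,y)^+$. The symbols $\nabla g_i$ and $\nabla^2g_i$ refer to the variable $y$.

We first recall the static sign rules. The inclusion $w^*\in D^*N_{\mathbb R^q_-}((g,\lambda);(\nabla g\,v,\eta))(\nabla g\,v^*)$ used in [21] says that, for every $i$,

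$$
\begin{cases}
w_i^*=0 & \text{if } g_i<0\text{ or }\langle\nabla g_i,v\rangle<0,\\
\langle\nabla g_i,v^*\rangle=0 & \text{if }\lambda_i>0\text{ or }\eta_i>0,\\
w_i^*\langle\nabla g_i,v^*\rangle=0\text{ or both factors are positive} & \text{otherwise.}
\end{cases}\tag{2.1}
$$

**Definition 2.1** (Process and multiplier). A *process* is a pair $(x,y)$ in which $x:[0,T]\to X$ is measurable, $y$ is absolutely continuous, $y(0)\in C_0$, $y(t)\in\Omega(t)$ for all $t$, and the inclusion in (MP-EVI) holds almost everywhere. It is *feasible* if also $h(y(T))\in C$. A *multiplier* of a process is a function $\lambda\in L^\infty(0,T;\mathbb R^q)$ with

$$\dot y+F(t,x,y)+\nabla g(t,y)^T\lambda=0,\qquad 0\ge g(t,y)\perp\lambda\ge0\quad\text{a.e.}\tag{2.2}$$

Processes are compared in the $L^1$ norm for $x$ and the uniform norm for $y$. A feasible process $(\bar x,\bar y)$ is a *local weakly Pareto solution* if no nearby feasible process satisfies $\varphi(y(T))-\varphi(\bar y(T))\in-\operatorname{int}K$.

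Since difference quotients of trajectories may fail to converge, we represent a direction by a sequence. Let $\mathcal U$ be the countable family of nondegenerate closed subintervals of $[0,T]$ whose endpoints are rational multiples of $T$. Let $\mathcal U(t)$ consist of those members that are neighborhoods of $t$ in $[0,T]$.

**Definition 2.2** (Direction). A *direction* at $(\bar x,\bar y)$ is a sequence $\mathbf v=(t_k,x^k,y^k,\lambda^k)$ such that $t_k\downarrow0$, the processes $(x^k,y^k)$ converge to $(\bar x,\bar y)$, their multipliers $\lambda^k$ are uniformly bounded, and the limits

$$G_i(U)=\lim_k\frac1{t_k}\min_{t\in U}|g_i(t,y^k(t))|,\qquad \Lambda_i(U)=\lim_k\frac1{t_k}\int_U\lambda_i^k\,dt$$

exist in $[0,\infty]$ for all $i$ and all $U\in\mathcal U$. The sets of *active* and *strongly active* times in direction $\mathbf v$ are

$$A_i=\{t\mid G_i(U)=0\ \ \forall U\in\mathcal U(t)\},\qquad S_i=\{t\mid \Lambda_i(U)>0\ \ \forall U\in\mathcal U(t)\}.$$

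The limits can always be made to exist by passing to a subsequence. Both sets are closed, and $S_i\subset A_i\subset\{t\mid g_i(t,\bar y(t))=0\}$. We write

$$I(t)=\{i\mid t\in A_i\},\qquad n_i(t)=\nabla g_i(t,\bar y(t)),\qquad n_i^k(t)=\nabla g_i(t,y^k(t)).$$

By (2.2), the functions $y^k$ and $n_i^k$ are Lipschitz continuous uniformly in $k$.

These sets reproduce the cases of (2.1). If $(y^k-\bar y)/t_k\to v$ uniformly, then $A_i=\{t\mid g_i(t,\bar y(t))=0,\ \langle n_i(t),v(t)\rangle=0\}$. If $(\lambda^k-\bar\lambda)/t_k\to\eta$ in $L^1$, then $S_i=\operatorname{supp}\bar\lambda_i\cup\operatorname{supp}\eta_i$. A *zero direction* is one with $(x^k,y^k,\lambda^k)=(\bar x,\bar y,\bar\lambda)$ for all $k$. In this case $A_i$ is the whole contact set of the $i$th constraint.

**Theorem 2.3** (Kakutani–Fan–Glicksberg [16]). *Let $Z$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every mapping $Z\rightrightarrows Z$ with closed graph and nonempty convex values has a fixed point.*

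## 3 Estimates for the state and adjoint systems

In this section $(\bar x,\bar y)$ is a fixed process. Metric subregularity is used for the state system, and the rank condition for the adjoint system.

**Definition 3.1** (Metric subregularity constraint qualification). MSCQ holds along $\bar y$ if there are $\kappa,\rho>0$ such that

$$\mathbf d(y,\Omega(t))\le\kappa P(t,y)\qquad\text{for all }t\in[0,T]\text{ and }\|y-\bar y(t)\|\le\rho .$$

By Robinson's stability theorem and Hoffman's lemma (see [3]), MSCQ holds if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds along $\bar y$, or if $g(t,y)=Ay-b(t)$.

All our statements are local. We therefore multiply $F$ and $g$ by a smooth nonnegative function of $y$ with compact support, equal to one within distance $3\rho$ of the trajectory. After this change, a constant $L$ bounds $F$, $\nabla_yF$, and the first and second derivatives of every $g_i$.

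**Proposition 3.2.** *Under MSCQ, every process with $\|y-\bar y\|_\infty<\rho$ has a multiplier whose components are at most $\kappa L(1+q\kappa)$. In particular, zero directions exist.*

*Proof.* Let $\zeta=-\dot y-F\in\widehat N_{\Omega(t)}(y)$ and $v\in\mathbb R^m$. Projecting $y+sv$ onto $\Omega(t)$ gives $s\langle\zeta,v\rangle\le o(s)+\kappa\|\zeta\|P(t,y+sv)$ as $s\downarrow0$. Hence

$$\langle\zeta,v\rangle\le\kappa\|\zeta\|\sum_{i:\,g_i=0}\langle\nabla g_i,v\rangle^+ .$$

By separation, $\zeta=\nabla g^T\lambda$ with $0\le\lambda_i\le\kappa\|\zeta\|$ and $\lambda\perp g$, and $\lambda$ can be selected measurably. The derivative of $g_i(t,y(t))$ vanishes almost everywhere on its zero set, so

$$0=\sum_i\lambda_i\frac{d}{dt}g_i(t,y(t))=\langle\lambda,\partial_tg\rangle-\langle\zeta,F\rangle-\|\zeta\|^2 .$$

It follows that $\|\zeta\|\le L(1+q\kappa)$. □

The next proposition replaces complementarity by maximization over a box. This is the form needed in Theorem 2.3.

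**Proposition 3.3.** *Assume MSCQ and let $\mathbf v$ be a direction. There are $R\ge\sup_k\|\lambda^k\|_\infty$ and $c>0$ such that the following holds for all large $k$ and all small $\varepsilon>0$, uniformly in $k$. Let $x:[0,T]\to X$ be measurable and differ from $x^k$ on a set of measure at most $\varepsilon T$. Let $\lambda:[0,T]\to[0,R]^q$ be measurable, and let*

$$\dot y=-F(t,x,y)-\nabla g(t,y)^T\lambda,\qquad y(0)\in C_0,\quad \|y(0)-y^k(0)\|\le\varepsilon .$$

*If $\lambda(t)$ maximizes $\langle\cdot,g(t,y(t))\rangle$ over $[0,R]^q$ for almost all $t$, then $\|y-y^k\|_\infty\le c\varepsilon$, and $(x,y)$ is a process with multiplier $\lambda$.*

*Proof.* Take $R\ge\sup_k\|\lambda^k\|_\infty$ so large that $s^2\ge qRL+Ls$ for all $s\ge R/(2\kappa)$. Put $\zeta=\nabla g(t,y)^T\lambda$. Since $\langle\lambda,g(t,y)\rangle=RP(t,y)$, Taylor's formula gives, for all $z$,

$$RP(t,z)\ge\langle\lambda,g(t,z)\rangle\ge RP(t,y)+\langle\zeta,z-y\rangle-\tfrac12qRL\|z-y\|^2.\tag{3.1}$$

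The same inequality holds for $y^k$, $\lambda^k$ and $\zeta^k=\nabla g(t,y^k)^T\lambda^k$. Insert $z=y^k$ in the first inequality and $z=y$ in the second, and add. With $w=y-y^k$, we obtain $\langle\zeta-\zeta^k,w\rangle\ge-qRL\|w\|^2$. Thus

$$\frac d{dt}\|w\|\le(L+qRL)\|w\|+2L\,\mathbf 1_{\{x\ne x^k\}},$$

and Gronwall's lemma yields $\|w\|_\infty\le c\varepsilon$.

Let $k$ be so large and $\varepsilon$ so small that $\|y-\bar y\|_\infty\le\rho$ and $qLc\varepsilon\le1/\kappa$. Suppose that $P(t,y(t))>0$. Take for $z$ in (3.1) a point of $\Omega(t)$ nearest to $y(t)$. Then $0<\|z-y\|\le c\varepsilon$, and MSCQ gives $\|\zeta\|\ge R/(2\kappa)$. At almost every such time,

$$R\frac d{dt}P(t,y(t))=\sum_i\lambda_i\frac d{dt}g_i(t,y(t))\le qRL+L\|\zeta\|-\|\zeta\|^2\le0 .$$

Since $P(0,y(0))=0$, we conclude that $P(t,y(t))\equiv0$. The maximality of $\lambda$ now gives (2.2), which implies $\zeta\in\widehat N_{\Omega(t)}(y)$. □

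We turn to the adjoint system.

**Definition 3.4** (Directional constant rank condition). The constant rank condition holds in direction $\mathbf v$ if every $\bar t\in[0,T]$ has a neighborhood $U$ such that, for all large $k$,

$$\operatorname{rank}\{n_j^k(t)\}_{j\in J}=\operatorname{rank}\{n_j(\bar t)\}_{j\in J}\qquad\text{for all }t\in U\text{ and }J\subset I(\bar t).$$

Only the constraints that remain active in direction $\mathbf v$ enter this condition. It holds in every direction if the active gradients are linearly independent along $\bar y$, or if $g(t,y)=Ay-b(t)$. In a zero direction it concerns the gradients on the trajectory alone. It is then automatic if $g$ does not depend on $t$ and $\bar y$ is constant.

The function $\Psi$ in the next proof is of the type used to prove the Lipschitz continuity of polyhedral Skorokhod maps [12, 20]. We apply its conjugate to the adjoint arc. A related bound for products of projections onto fixed subspaces is given in [17].

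**Theorem 3.5.** *Let the constant rank condition hold in direction $\mathbf v$. Let $p^k$ be Lipschitz arcs with*

$$\dot p^k=f^k+\sum_i\nu_i^kn_i^k,$$

*where $p^k$ and $f^k$ are uniformly bounded and $\nu_i^k\in L^\infty$. Suppose that, for some sequence $\epsilon'_k=o(t_k)$,*

$$\nu_i^k(t)\ne0\quad\Longrightarrow\quad\nu_i^k(t)\langle n_i^k(t),p^k(t)\rangle>0\ \text{ and }\ |g_i(t,y^k(t))|\le\epsilon'_k .\tag{3.2}$$

*Then the functions $\nu_i^k$ are bounded in $L^1(0,T)$.*

*Proof.* By compactness, it suffices to prove the bound for large $k$ on a small interval $U\in\mathcal U(\bar t)$, where $\bar t$ is arbitrary. If $i\notin I(\bar t)$, then $G_i(U)>0$ for small $U$. By (3.2), $\nu_i^k=0$ on $U$ for large $k$.

For $J\subset I(\bar t)$, let $\Pi_J(t)$ be the orthogonal projection onto the span of $\{n_j^k(t)\}_{j\in J}$. Choose $J'\subset J$ indexing a basis of the span of $\{n_j(\bar t)\}_{j\in J}$, and let $B(t)$ have the rows $n_j^k(t)$, $j\in J'$. For small $U$ and large $k$, the matrices $BB^T$ are uniformly invertible. The rank condition gives $\Pi_J=B^T(BB^T)^{-1}B$, with $\Pi_J=0$ if $J'=\emptyset$. Hence $\Pi_J$ is Lipschitz on $U$ uniformly in $k$, and there is $b>0$, independent of $k$ and $t$, with

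$$\|n_j^k(t)\|\le b,\qquad\|\Pi_J(t)w\|\le b\max_{j\in J}|\langle n_j^k(t),w\rangle| .$$

Set $c_0=0$ and $c_{j+1}=c_j+b^2(b^2c_j+1)$, and define

$$\Psi(t,w)=\max_{J\subset I(\bar t)}\big\{\|w-\Pi_J(t)w\|^2+c_{|J|}\big\}.$$

This function is convex in $w$, and $\|w\|^2\le\Psi(t,w)\le\|w\|^2+c_q$.

Let $i\in I(\bar t)$ and $|\langle n_i^k(t),w\rangle|\le1$. We claim that the maximum is attained at a set containing $i$. Suppose that $J$ attains it and $i\notin J$. Comparison with the empty set gives $\|\Pi_Jw\|^2\le c_{|J|}$. Therefore

$$\|\Pi_{J\cup\{i\}}w\|^2\le b^2\max\{b^2c_{|J|},1\}\le c_{|J|+1}-c_{|J|}.$$

So the value at $J\cup\{i\}$ is at least $\|w\|^2+c_{|J|}$, which proves the claim.

The terms with $i\in J$ are invariant under translation along $n_i^k(t)$. Hence, if $n_i^k(t)\neq0$, then for every $w$ the convex function $s\mapsto\Psi(t,w+sn_i^k)$ is constant on the nondegenerate interval where $|\langle n_i^k,w+sn_i^k\rangle|\le1$. It therefore attains its minimum on that whole interval.

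Now put

$$\Theta(t)=\max_w\big\{\langle p^k(t),w\rangle-\Psi(t,w)\big\}.$$

This function is Lipschitz. Its values and its maximizers are bounded independently of $k$ and $t$. Let $w$ be a maximizer at time $t$. If $\langle n_i^k,p^k\rangle>0$, then $\langle n_i^k,w\rangle\ge1$. Otherwise we could move $w$ along $n_i^k$ until $\langle n_i^k,w\rangle=1$, increasing $\langle p^k,w\rangle$ without increasing $\Psi$. Likewise, $\langle n_i^k,p^k\rangle<0$ implies $\langle n_i^k,w\rangle\le-1$. By (3.2),

$$\nu_i^k\langle n_i^k,w\rangle\ge|\nu_i^k| .$$

Let $\ell$ be a Lipschitz constant of $\Psi(\cdot,w)$ valid for all maximizers and all large $k$. For $t'>t$ we have $\Theta(t')\ge\Theta(t)+\langle p^k(t')-p^k(t),w\rangle-\ell(t'-t)$. Thus, almost everywhere on $U$,

$$\dot\Theta(t)\ge\langle\dot p^k(t),w\rangle-\ell\ge\sum_i|\nu_i^k(t)|-\|f^k(t)\|\,\|w\|-\ell .$$

Integration over $U$ completes the proof. □

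## 4 Directional necessary optimality conditions

We combine the objectives and the terminal constraint by setting

$$\Phi(y)=\big(\varphi(y)-\varphi(\bar y(T)),\,h(y)\big),\qquad\Gamma=(-K)\times C .$$

The convex function $\mathbf d(\cdot,\Gamma)$ will serve as the scalarizing function. For $\lambda:[0,T]\to\mathbb R^q$, we write

$$M_\lambda(t)=\nabla_yF(t,\bar x(t),\bar y(t))+\sum_i\lambda_i(t)\nabla^2g_i(t,\bar y(t)).$$

**Definition 4.1.** A direction $\mathbf v$ at a feasible process $(\bar x,\bar y)$ is *critical* if $\mathbf d(\Phi(y^k(T)),\Gamma)=o(t_k)$.

Every zero direction is critical. We can now state the main result.

**Theorem 4.2.** *Let $(\bar x,\bar y)$ be a local weakly Pareto solution of (MP-EVI), and let MSCQ hold along $\bar y$. Let $\mathbf v$ be a critical direction in which the constant rank condition holds. Then there exist*

$$z^*\in K^*,\qquad\sigma\in N_C(h(\bar y(T))),\qquad\|(z^*,\sigma)\|=1,$$

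*a multiplier $\lambda$ of $(\bar x,\bar y)$, finite signed Borel measures $\mu_1,\dots,\mu_q$ on $[0,T]$, and a left continuous arc $p$ of bounded variation with the following properties.*

*(i) (Adjoint equation) For all $t\in[0,T]$,*

$$p(t)=p(0)+\int_0^tM_\lambda^Tp\,dt'+\sum_i\int_{[0,t)}n_i\,d\mu_i .$$

*We put $p(t+)=p(t)+\sum_i\mu_i(\{t\})\,n_i(t)$, also for $t=T$.*

*(ii) (Transversality) We have*

$$p(0)\in N_{C_0}(\bar y(0)),\qquad-p(T+)=\nabla\varphi(\bar y(T))^Tz^*+\nabla h(\bar y(T))^T\sigma .$$

*(iii) (Maximum condition) For almost all $t$, the point $\bar x(t)$ maximizes $\langle p(t),-F(t,\cdot,\bar y(t))\rangle$ over $X$.*

*(iv) (Complementarity) Both $\lambda_i$ and $\mu_i$ vanish outside $A_i$, and $\lambda_i\langle n_i,p\rangle=0$ almost everywhere.*

*(v) (Sign conditions) Let $\mathcal E$ be the at most countable set of times at which $p(t+)\ne p(t)$ and the vectors $n_i(t)$, $i\in I(t)$, are not pairwise orthogonal. Then*

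$$\langle n_i,p\rangle\ge0\ \text{ on }A_i\setminus\mathcal E,\qquad\langle n_i,p\rangle=0\ \text{ on }S_i\setminus\mathcal E,\qquad\mu_i\ge0\ \text{ on }\{\langle n_i,p\rangle>0\}\setminus\mathcal E .$$

*(vi) (Jump condition) For every $t$, there are a Lipschitz path $\pi$ from $p(t)$ to $p(t+)$ and bounded functions $\beta_i$ with*

$$\dot\pi=\sum_{i\in I(t)}\beta_i\,n_i(t),\qquad\beta_i\langle n_i(t),\pi\rangle\ge0\ \text{ a.e.},\qquad\int\beta_i\,ds=\mu_i(\{t\}).$$

*Along this path, $\langle n_i(t),\pi\rangle$ takes a nonnegative value if $t\in A_i$, and the value zero if $t\in S_i$.*

*Proof.* **Step 1: scales and needle variations.** Countably many null sequences are eventually dominated by a single positive null sequence. Hence there are $\delta_k>0$ with $\delta_k=o(t_k)$ such that each of the inequalities

$$\mathbf d(\Phi(y^k(T)),\Gamma)\le\delta_k,\qquad\min_{t\in U}|g_i(t,y^k(t))|\le\delta_k/2\quad\text{when }G_i(U)=0\tag{4.1}$$

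holds for large $k$. Put $\varepsilon_k=\sqrt{\delta_kt_k}$. Then $\delta_k=o(\varepsilon_k)$ and $\varepsilon_k=o(t_k)$.

Enumerate as $(\xi_j,U_j)$ all pairs formed from a countable dense subset of $X$ and the family $\mathcal U$. Set

$$D_j^k=\mathbf 1_{U_j}\big(F(t,\xi_j,y^k)-F(t,x^k,y^k)\big),\qquad\Sigma_k=\Big\{\alpha\in\mathbb R^k_+\ \Big|\ \sum_j\alpha_j\le1\Big\}.$$

Fix a large $k$, and divide $[0,T]$ into $N$ equal cells. Given $\alpha\in\Sigma_k$, mark off from the left end of each cell consecutive intervals of relative lengths $\varepsilon_k\alpha_1,\dots,\varepsilon_k\alpha_k$. Let $B_j$ be the union of the $j$th intervals. Define $x^\alpha=\xi_j$ on $B_j\cap U_j$, and $x^\alpha=x^k$ elsewhere. Then

$$D^\alpha:=F(t,x^\alpha,y^k)-F(t,x^k,y^k)=\sum_{j\le k}\mathbf 1_{B_j}D_j^k .$$

The functions $\mathbf 1_{B_j}-\varepsilon_k\alpha_j$ are bounded by one and have mean zero on every cell. Approximating $D_j^k$ in $L^1$ by step functions, we can fix $N$ so large that

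$$\Big\|\int_0^t\Big(D^\alpha-\varepsilon_k\sum_j\alpha_jD_j^k\Big)dt'\Big\|\le\varepsilon_k^2\qquad\text{for all }t\in[0,T],\ \alpha\in\Sigma_k.\tag{4.2}$$

**Step 2: a fixed point.** Take $R$ from Proposition 3.3. Let $\mathcal L$ be the set of measurable functions $[0,T]\to[0,R]^q$ with the weak topology of $L^2$. The set

$$Z=\mathcal L\times\Sigma_k\times\big(C_0\cap(y^k(0)+\mathcal B)\big)\times\mathcal B_{\mathbb R^{l+d}}$$

is convex, compact and metrizable. For $(\lambda,\alpha,a,\omega)\in Z$, let $y$ and $p$ solve

$$\dot y=-F(t,x^\alpha,y)-\nabla g(t,y)^T\lambda,\qquad y(0)=y^k(0)+\varepsilon_k(a-y^k(0)),\tag{4.3}$$

$$\dot p=M_\lambda^Tp+\sum_i\nu_in_i^k,\qquad p(T)=-\nabla\Phi(\bar y(T))^T\omega .\tag{4.4}$$

Here

$$\nu_i=\delta_k^{-2}\big(\theta_iu_i^+-\chi_iu_i^-\big),\qquad u_i=\langle n_i^k,p\rangle,$$

$$\theta_i=\min\big\{1,(1+g_i(t,y)/\delta_k)^+\big\},\qquad\chi_i=\mathbf 1_{\{g_i(t,y^k)\ge-\delta_k\}} .$$

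Thus, backward in time, the positive part of $u_i$ is damped near the contacts of the *varied* arc $y$. The negative part is damped near the contacts of the *unvaried* arc $y^k$.

Both equations have right-hand sides that are globally Lipschitz in the unknown, so their solutions are unique. Since $\nu_iu_i\ge0$, we have $\frac d{dt}\|p\|^2\ge-2(L+qRL)\|p\|^2$. Hence $p$ is bounded independently of $k$ and of the point of $Z$.

For fixed $k$, the pair $(y,p)$ depends continuously on the point of $Z$, in the uniform norm. Indeed, the solutions are equi-Lipschitz, $\lambda$ enters the equations linearly, and $\alpha\mapsto x^\alpha$ is continuous in measure. So every uniform cluster point of solutions solves the limit equations, and uniqueness applies.

Fix $e\in\operatorname{int}K$. Assign to $(\lambda,\alpha,a,\omega)$ the set of all $(\lambda',\alpha',a',\omega')\in Z$ such that

- $\lambda'$ maximizes $\int_0^T\langle\lambda',g(t,y)\rangle\,dt$;
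- $(\alpha',a')$ maximizes $H(\alpha',a')=\langle p(0),a'-y^k(0)\rangle-\sum_j\alpha_j'\int_0^T\langle p,D_j^k\rangle\,dt$;
- $\omega'$ is a subgradient of $\mathbf d(\cdot,\Gamma)$ at $\Phi(y(T))+\delta_k(e,0)$.

This mapping has closed graph and nonempty convex values. By Theorem 2.3, it has a fixed point $(\tilde\lambda^k,\alpha,a,\omega^k)$. Denote the associated functions by $\tilde y^k,p^k,\nu_i^k,u_i^k$. Let $H_k=H(\alpha,a)$ be the maximal value of $H$, and note that $H_k\ge H(0,y^k(0))=0$.

By Proposition 3.3, $(x^\alpha,\tilde y^k)$ is a process with multiplier $\tilde\lambda^k$, and $w=\tilde y^k-y^k$ satisfies $\|w\|_\infty\le c\varepsilon_k$. In particular,

$$\nu_i^k(t)\ne0\ \text{ or }\ \tilde\lambda_i^k(t)\ne0\quad\Longrightarrow\quad|g_i(t,y^k(t))|\le\delta_k+Lc\varepsilon_k=o(t_k).\tag{4.5}$$

So Theorem 3.5 applies. The norms $\|\nu_i^k\|_{L^1}$ and $\|\dot p^k\|_{L^1}$ are bounded independently of $k$.

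**Step 3: the use of optimality.** The processes $(x^\alpha,\tilde y^k)$ converge to $(\bar x,\bar y)$. By weak Pareto optimality, $\Phi(\tilde y^k(T))+\delta_k(e,0)\notin\Gamma$ for large $k$. Hence $\|\omega^k\|=1$. The subgradient inequality and (4.1) give

$$\langle\omega^k,\Phi(\tilde y^k(T))-\Phi(y^k(T))\rangle\ge-(1+\|e\|)\delta_k .$$

Since $\Phi$ is continuously differentiable, this means

$$\langle p^k(T),w(T)\rangle\le o(\varepsilon_k).\tag{4.6}$$

Subtracting the state equations, we obtain

$$\dot w=-D^\alpha-M_{\tilde\lambda^k}w-\sum_i(\tilde\lambda_i^k-\lambda_i^k)n_i^k+r,\qquad\|r\|_{L^1}=o(\varepsilon_k).$$

The estimate of $r$ follows from the uniform continuity of $\nabla_yF$ and $\nabla^2g_i$, because $x^\alpha\to\bar x$ in measure and both arcs converge uniformly to $\bar y$. Together with (4.4), this yields

$$\frac d{dt}\langle p^k,w\rangle=\langle p^k,r-D^\alpha\rangle+\sum_i\Big[(\lambda_i^k-\tilde\lambda_i^k)u_i^k+\nu_i^k\langle n_i^k,w\rangle\Big].\tag{4.7}$$

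We bound the bracket from below. Complementarity gives $\theta_i=1$ where $\tilde\lambda_i^k>0$, and $\chi_i=1$ where $\lambda_i^k>0$. Hence

$$\tilde\lambda_i^k(u_i^k)^++\lambda_i^k(u_i^k)^-\le R\delta_k^2|\nu_i^k|,\tag{4.8}$$

and so

$$(\lambda_i^k-\tilde\lambda_i^k)u_i^k\ge\lambda_i^k(u_i^k)^+-R\delta_k^2|\nu_i^k| .$$

If $\nu_i^k>0$, then $g_i(t,\tilde y^k)\ge-\delta_k$ and $g_i(t,y^k)\le0$. If $\nu_i^k<0$, then $g_i(t,y^k)\ge-\delta_k$ and $g_i(t,\tilde y^k)\le0$. In both cases $\nu_i^k\big(g_i(t,\tilde y^k)-g_i(t,y^k)\big)\ge-\delta_k|\nu_i^k|$. By Taylor's formula,

$$\nu_i^k\langle n_i^k,w\rangle\ge-\big(\delta_k+\tfrac12Lc^2\varepsilon_k^2\big)|\nu_i^k| .$$

Next, (4.2), the bound on $\|\dot p^k\|_{L^1}$ and integration by parts show that

$$\langle p^k(0),w(0)\rangle-\int_0^T\langle p^k,D^\alpha\rangle\,dt=\varepsilon_kH_k+O(\varepsilon_k^2).$$

Integrating (4.7) and using (4.6), we arrive at

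$$\varepsilon_kH_k+\sum_i\int_0^T\lambda_i^k(u_i^k)^+dt\le o(\varepsilon_k).$$

All terms on the left are nonnegative. Therefore

$$H_k\to0,\qquad\int_0^T\lambda_i^k(u_i^k)^+dt=o(t_k).\tag{4.9}$$

We also need the implications

$$G_i(U)=0\ \Rightarrow\ \min_U(u_i^k)^-\to0,\qquad\Lambda_i(U)>0\ \Rightarrow\ \min_U(u_i^k)^+\to0 .\tag{4.10}$$

The second follows from (4.9). For the first, let $\ell>0$ be a common Lipschitz constant of the functions $g_i(\cdot,y^k(\cdot))$. By (4.1), for large $k$ we have $\chi_i=1$ on a subinterval of $U$ of length $\delta_k/(2\ell)$. On the other hand, $\int\chi_i(u_i^k)^-dt\le\delta_k^2\|\nu_i^k\|_{L^1}$. Thus $\min_U(u_i^k)^-=O(\delta_k)$.

**Step 4: passage to the limit.** Put

$$s^k(t)=\frac1{\gamma_k}\int_0^t\Big(1+\sum_i|\nu_i^k|\Big)dt',$$

where $\gamma_k$ is chosen so that $s^k(T)=1$. The numbers $\gamma_k$ are bounded. Let $\tau^k$ be the inverse of $s^k$, and set

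$$\pi^k=p^k\circ\tau^k,\qquad\beta_i^k=(\nu_i^k\circ\tau^k)\,\dot\tau^k .$$

Since $\dot\tau^k+\sum_i|\beta_i^k|=\gamma_k$, the functions $\tau^k$ and $\pi^k$ are equi-Lipschitz on $[0,1]$. Along a subsequence, $\tau^k\to\tau$ and $\pi^k\to\pi$ uniformly, $\beta_i^k\to\beta_i$ and $\tilde\lambda^k\to\lambda$ weakly$^*$ in $L^\infty$, and $\omega^k\to(z^*,\sigma)$. The last limit is a unit vector in

$$N_\Gamma(\Phi(\bar y(T)))=K^*\times N_C(h(\bar y(T))).$$

The function $\tau$ is nondecreasing and maps $[0,1]$ onto $[0,T]$. Write $\tau^{-1}(t)=[s_-(t),s_+(t)]$, and define

$$p(t)=\pi(s_-(t)),\qquad\mu_i(E)=\int_{\tau^{-1}(E)}\beta_i\,ds .$$

If $s_-(t)=s_+(t)$, then $s^k(t)\to s_-(t)$, and so $p^k(t)\to p(t)$. This covers all but countably many $t$. Hence $p^k\to p$ in $L^2$, and (4.4) gives in the limit

$$\pi(s)=\pi(0)+\int_0^{\tau(s)}M_\lambda^Tp\,dt+\sum_i\int_0^s\beta_i\,(n_i\circ\tau)\,ds'.\tag{4.11}$$

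Taking $s=s_\pm(t)$ proves (i) and shows that $p(t+)=\pi(s_+(t))$. In particular, $p^k(0)\to p(0)$ and $p^k(T)\to p(T+)$. The terminal condition in (ii) follows.

Since $H(0,a')\le H_k\to0$, we have $\langle p(0),a'-\bar y(0)\rangle\le0$ for all $a'\in C_0$ near $\bar y(0)$. This completes (ii). Testing $H$ with $a'=y^k(0)$ and the $j$th unit vector gives

$$\int_{U_j}\langle p,F(t,\xi_j,\bar y)-F(t,\bar x,\bar y)\rangle\,dt\ge0\qquad\text{for every }j .$$

Lebesgue's differentiation theorem and the density of the $\xi_j$ yield (iii).

By (4.5), every $t\notin A_i$ has a neighborhood on which $\tilde\lambda_i^k$ and $\nu_i^k$ vanish for large $k$. So $\lambda_i$ and $\mu_i$ vanish outside $A_i$, and $\beta_i$ vanishes outside $\tau^{-1}(A_i)$. Passing to the limit in (4.3), we see that $\lambda$ is a multiplier of $(\bar x,\bar y)$. Moreover, (4.8) gives

$$\lambda_i\langle n_i,p\rangle^+=0\quad\text{a.e.}\tag{4.12}$$

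**Step 5: jumps and signs.** Let $\hat u_i=\langle n_i\circ\tau,\pi\rangle$, which is the uniform limit of $u_i^k\circ\tau^k$. From $\beta_i^k\,(u_i^k\circ\tau^k)\ge0$ we get $\beta_i\hat u_i\ge0$ almost everywhere.

Let $t\in A_i$ and $U\in\mathcal U(t)$. By (4.10), $\hat u_i$ is nonnegative at some point of $\tau^{-1}(U)$. Shrinking $U$, we find such a point in $\tau^{-1}(t)$. If $t\in S_i$, the same argument also gives a point of $\tau^{-1}(t)$ where $\hat u_i\le0$. Then $\hat u_i$ has a zero in that interval. In view of (4.11), the restriction of $\pi$ to $\tau^{-1}(t)$ satisfies (vi).

We claim that, for $t\notin\mathcal E$ and $i\in I(t)$, the function $|\hat u_i|$ is nondecreasing on $\tau^{-1}(t)$. If the vectors $n_j(t)$, $j\in I(t)$, are pairwise orthogonal, this follows from

$$\frac12\frac d{ds}\hat u_i^2=\|n_i(t)\|^2\beta_i\hat u_i\ge0 .$$

Otherwise $p(t+)=p(t)$. Since $\frac12\frac d{ds}\|\pi\|^2=\sum_j\beta_j\hat u_j$ on $\tau^{-1}(t)$, every product $\beta_j\hat u_j$ vanishes almost everywhere there. The derivative of $\hat u_j$ vanishes almost everywhere on its zero set. Consequently

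$$\|\dot\pi\|^2=\sum_j\beta_j\frac d{ds}\hat u_j=0 ,$$

so $\pi$ is constant on $\tau^{-1}(t)$. This proves the claim.

It follows that, if $t\in A_i\setminus\mathcal E$ and $\langle n_i(t),p(t)\rangle\ne0$, then $\hat u_i$ has the same strict sign on all of $\tau^{-1}(t)$. Now (vi) gives the first two assertions of (v), and $\beta_i\hat u_i\ge0$ gives the third. Finally, the first assertion of (v) and (4.12) complete (iv). □

**Corollary 4.3.** *Let $(\bar x,\bar y)$ be a local weakly Pareto solution. Suppose that $g(t,y)=Ay-b(t)$, or that the active gradients are linearly independent along $\bar y$. Then the conclusions of Theorem 4.2 hold in every critical direction. If $C=\mathbb R^d$, then $z^*\ne0$. In a zero direction,*

$$-p(t)\in T_{\Omega(t)}(\bar y(t))\cap\{\dot{\bar y}(t)+F(t,\bar x(t),\bar y(t))\}^\perp\quad\text{a.e.}\tag{4.13}$$

*Proof.* Either hypothesis implies MSCQ and the constant rank condition in every direction. If $C=\mathbb R^d$, then $\sigma=0$. Under MSCQ, the tangent cone consists of the vectors $v$ with $\langle n_i(t),v\rangle\le0$ for all active $i$. So (4.13) follows from (iv), (v) and (2.2). □

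The last argument shows that (4.13) holds whenever Theorem 4.2 applies in a zero direction.

**Remark 4.4.** Conditions (iv) and (v) are the rules (2.1), with $p$ in place of $v^*$ and $\mu$ in place of $w^*$. They are stronger in one respect: they exclude the case $\langle\nabla g_i,v^*\rangle<0$, $w_i^*=0$ in the third line of (2.1). One-sided refinements of this kind are known for finite-dimensional complementarity constraints [2, 19]. Fixed point theorems have long been used to prove multiplier rules, see for instance [18]. Here the fixed point also determines the multiplier $\lambda$ and the times at which the adjoint arc is damped.

We finish with four examples, all in a zero direction and with $T=1$, $K=\mathbb R^l_+$ and $C=\mathbb R^d$. The first shows what the sign conditions add.

**Example 4.5.** Let $m=2$, $g=y_1$, $F=-(x,x)$, $X=[-1,1]$, $C_0=\{0\}$ and $\varphi=(3y_1-y_2,\,3y_1-2y_2)$. For the zero process, $\lambda=0$. Conditions (i)–(iii) force $p_1=-p_2=-(z_1^*+2z_2^*)<0$ on $(0,1]$. For every unit vector $z^*\ge0$, this constant arc and a point mass $-(2z_1^*+z_2^*)$ at $t=1$ satisfy (i)–(iv). They also satisfy the weaker sign condition $p_1\,d\mu\ge0$. However, (v) requires $p_1\ge0$. Hence the zero process is not a local weakly Pareto solution.

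The second example, whose set $\Omega$ comes from [14], shows that the multiplier cannot be prescribed.

**Example 4.6.** Let $g=(y_3+\frac12y_1^2,\ y_3+\frac12y_2^2)$, $F=-(x,x,1)$, $X=[-1,1]$, $C_0=\{0\}$ and $\varphi=y_1-y_2$. Since $\Omega$ is convex, each control has at most one trajectory, and symmetry gives $y_1\equiv y_2$. So the zero process is optimal. Its multipliers are all measurable $\lambda\ge0$ with $\lambda_1+\lambda_2=1$. MFCQ holds and $\bar y$ is constant, so Theorem 4.2 applies. It gives $\dot p_1=\lambda_1p_1$, $\dot p_2=\lambda_2p_2$, $p_2(1)=-p_1(1)=1$ and $p_1+p_2\equiv0$. Thus only $\lambda\equiv(\frac12,\frac12)$ works.

The third example shows that the rank condition cannot be dropped.

**Example 4.7.** Let $m=2$, $g_{1,2}=y_2\pm(1-t)y_1$, $F=(0,-1)$, $C_0=\{0\}$ and $\varphi=y_1$. MFCQ holds. The only trajectory is $\bar y=0$, which is therefore optimal, and its only multiplier is $(\frac12,\frac12)$. Condition (iv) would give $p=0$ almost everywhere, and so $p(1)=0$. By (i), $p(1+)$ would then be a multiple of $n_1(1)=n_2(1)=(0,1)$. This contradicts (ii), which requires $p(1+)=(-1,0)$.

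The last example shows that the set $\mathcal E$ in (v) is needed.

**Example 4.8.** Let $m=4$, $F=0$, $g_1=y_1-(1-t)^2$, $g_2=y_1+y_2-(1-t)$, and

$$C_0=\{(a_1,a_2,a_1,a_2)\mid|a_1|,|a_2|\le\tfrac14\},\qquad\varphi=y_2-y_1-y_4+(y_3+y_4)^2 .$$

Along any trajectory, $y_3$ and $y_4$ are constant, $y_1+y_2$ is nonincreasing, and $y_2-y_1$ is nondecreasing. Let $t'$ be the first time at which $g_2=0$, with $t'=1$ if there is none. Then $y_2(t')=a_2$ and $y_1(t')\le(1-t')^2\le(a_1+a_2)^2$. Hence $\varphi(y(1))\ge0$, and $\bar y=0$ is optimal.

The constraints are active only at $t=1$, where their gradients are independent. Conditions (i), (ii) and (iv) force $p(1+)=(1,-1,0,1)$ and $p\equiv(0,-1,0,1)$ on $[0,1]$. Thus $\langle n_2(1),p(1)\rangle=-1$, although $1\in A_2$. Condition (vi) holds along the segment from $p(1)$ to $p(1+)$.

## 5 Conclusions

We have proved a directional maximum principle for multiobjective programs with smooth data that are constrained by evolution variational inequalities. It requires uniform metric subregularity of the constraints and a constant rank condition along the critical direction. It requires no restriction on the angles at corners, no linear independence and no uniqueness of multipliers. The static sign rules of directional M-stationarity persist in a one-sided form, except at jumps in non-orthogonal corners, where they are replaced by conditions along a path. Nonsmooth objectives and sets that depend on the control are not covered.

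## References

[1] C.E. Arroud and G. Colombo, A maximum principle for the controlled sweeping process, *Set-Valued Var. Anal.* 26 (2018) 607–629.

[2] M. Benko and H. Gfrerer, On estimating the regular normal cone to constraint systems and stationarity conditions, *Optimization* 66 (2017) 61–92.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] M. Brokate and C. Christof, Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality, *SIAM J. Control Optim.* 61 (2023).

[5] M. Brokate and C. Christof, Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, *ESAIM Control Optim. Calc. Var.* (2025).

[6] M. Brokate and P. Krejčí, Optimal control of ODE systems involving a rate independent variational inequality, *Discrete Contin. Dyn. Syst. Ser. B* 18 (2013) 331–348.

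[7] T.H. Cao and B.S. Mordukhovich, Optimal control of a nonconvex perturbed sweeping process, *J. Differential Equations* 266 (2019) 1003–1050.

[8] S. Chamoun and V. Zeidan, Optimal control for coupled sweeping processes under minimal assumptions, *Appl. Math. Optim.* (2025).

[9] G. Colombo, B.S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, *SIAM J. Control Optim.* 58 (2020) 2678–2709.

[10] G. Colombo, B.S. Mordukhovich, D. Nguyen and T. Nguyen, Discrete approximations and optimality conditions for controlled free-time sweeping processes, *Appl. Math. Optim.* 89 (2024).

[11] M.d.R. de Pinho, M.M.A. Ferreira and G. Smirnov, A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set, *J. Optim. Theory Appl.* 199 (2023) 273–297.

[12] P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, *Stochastics Stochastics Rep.* 35 (1991) 31–62.

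[13] H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, *Set-Valued Var. Anal.* 21 (2013) 151–176.

[14] H. Gfrerer and J.J. Ye, New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis, *SIAM J. Optim.* 27 (2017) 842–865.

[15] H. Gfrerer and J.J. Ye, New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, *Set-Valued Var. Anal.* 28 (2020) 395–426.

[16] I.L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952) 170–174.

[17] C.S. Güntürk and N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, preprint, 2019.

[18] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* 12 (1974) 229–236.

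[19] F. Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623, 2021.

[20] P. Krejčí and A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, *Z. Anal. Anwend.* 20 (2001) 817–844.

[21] F.-Y. Meng, Z.-H. Xiao and Y.-H. Ren, Directional optimality conditions for multiobjective program constrained by parameterized variational inequalities, *Pac. J. Optim.* (2022).

[22] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, *J. Funct. Anal.* 22 (1976) 130–185.

[23] C. Nour and V. Zeidan, Pontryagin-type maximum principle for a controlled sweeping process with nonsmooth and unbounded sweeping set, *J. Convex Anal.* 31 (2024).

[24] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
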